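# The Exponential Mechanism Without Mixing: Sharp Gaussian Privacy of Metropolis–Hastings at Every Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism is commonly implemented by a Markov chain, but its privacy guarantee concerns only the chain's stationary law. We prove that Metropolis–Hastings is private whether or not it has mixed. Take any loss with values in $[0,1]$, sample size $n$ and inverse temperature $k$. Start the chain from the base measure and run it for a Poisson number of steps. Its final state satisfies Gaussian differential privacy with parameter at most $3.4\,k\sqrt{k+6}/n$, for every state space, proposal and mean running time. We determine the worst-case parameter to first order: it is $(\sqrt2+o(1))k^{3/2}/n$. The upper bound follows from a comparison theorem for reversible Markov chains that involves no spectral gap, and it extends to Gibbs samplers and nonconvex Langevin diffusions. As an application, we construct asymptotically valid confidence regions for possibly nonconvex M-estimators from finite Metropolis runs, with an exact privacy guarantee for the algorithm as executed.

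## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) is a property of the algorithm that produces a release, and it must hold for every dataset. A procedure that approximates a private mechanism well on typical data does not automatically inherit its guarantee.

This matters for the exponential mechanism (ExpMech; McSherry and Talwar, 2007), which draws a parameter with density proportional to $\exp\{-kF_n(\theta)\}$, where $F_n$ is the empirical loss. Exact draws are seldom available, so applications substitute Markov chain Monte Carlo (e.g., Chaudhuri et al., 2013). Chen, Cho and Awan (2026) develop confidence regions from the ExpMech under Gaussian differential privacy (GDP; Dong et al., 2022) and implement them with random-walk Metropolis. They leave open a rigorous guarantee for such finite runs.

There are two standard arguments. Composition over $T$ steps gives a privacy loss of order $(k/n)\sqrt T$, so it penalizes long runs. Comparison with the stationary law needs a mixing bound for every dataset, and without convexity the mixing time can be exponential in $k$. Neither argument covers the long range of times in between.

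We cover all running times at once. The loss of a reversible chain stops accumulating at the level that composition assigns to order $k$ steps. Informally, a reversible chain can store evidence about one record in its current state only by moving irreversibly, and the total irreversibility available to it is limited by its initial distance from equilibrium.

### 1.1 Our Contributions

**Privacy at Every Running Time.** Suppose two reversible chains have stationary measures and equilibrium flows that agree within factors $e^{\pm\eta}$. We show that their laws at any time are as hard to distinguish as two unit-variance Gaussians with means $O(\eta\sqrt{B+1})$ apart. Here $B$ is the oscillation of the initial log-density. This gives a GDP guarantee for Metropolis–Hastings without convexity, smoothness, irreducibility or dependence on dimension.

**The Exact Price of Not Mixing.** We prove a matching lower bound, including the leading constant. For $[0,1]$-valued losses, the largest inverse temperature at which every Metropolis run is $\epsilon$-GDP is asymptotically $(n\epsilon/\sqrt2)^{2/3}$.

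**Inference from Finite Runs.** Clipping the objective reduces $B$ and permits much larger $k$. Two clipped runs recover the non-private limiting distribution of a regular M-estimator. Three give a smaller mechanism error than the $n^{-2/3}$ that Chen et al. (2026) obtain for convex losses with exact sampling. Convergence of the runs is needed only for accuracy.

### 1.2 Related Literature

**Sampling from the ExpMech.** Gopi et al. (2022) prove GDP for exact strongly log-concave draws, and Zhou and Liu (2026) study exact posterior draws. Guarantees for approximate samplers rest on convergence bounds (Wang et al., 2015; Minami et al., 2016; Lin et al., 2024). Seeman et al. (2021) turn a chain into an exact sampler with a random running time. Private Metropolis algorithms such as that of Yıldırım and Ermiş (2019) compose over steps.

**Time-Uniform Privacy.** For convex losses, noisy gradient methods have bounded privacy loss (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bok et al., 2024). Nonconvex results assume regularity of the gradient together with a bounded domain or a strongly convex part (Chien and Li, 2025; Bertazzi et al., 2025). The time-uniform stability bound of Li et al. (2020) for nonconvex Langevin diffusion is exponential in $k$. Closest in spirit, Harel et al. (2025) use the second law of thermodynamics to obtain a generalization bound of order $\sqrt{k/n}$ without mixing. They compare the output with its initialization, which does not make the outputs on neighboring datasets close. We know of no earlier time-uniform privacy bound for general Metropolis chains that is polynomial in $k$ and vanishes with $n$.

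**Perturbation of Markov Chains.** Standard time-uniform perturbation bounds depend on an ergodicity rate (Mitrophanov, 2005). Stochastic thermodynamics splits rate perturbations into vertex and edge parts (Owen et al., 2020) and bounds the response to edge perturbations by dissipation (Ptaszyński et al., 2024). We use the same split. Our lower bound uses a weakly biased walk, the extremal example for the uncertainty relation of Barato and Seifert (2015). Our key lemma follows the heat-flow method for bilinear estimates (Carbonaro and Dragičević, 2017) and uses the Gaussian isoperimetric function as in Bakry and Ledoux (1996).

### 1.3 Organization

Section 2 fixes notation. Section 3 states the privacy results and the lower bound. Section 4 treats confidence regions, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 Differential Privacy

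Let $\Phi$ be the standard normal distribution function. For probability measures $P,P'$, write $P\approx_\epsilon P'$ if every measurable test $\phi$ with values in $[0,1]$ satisfies
$$
\mathbb E_{P'}\phi\le\Phi\big(\Phi^{-1}(\mathbb E_P\phi)+\epsilon\big),
$$
and the same holds with $P$ and $P'$ exchanged. This implies $\|P-P'\|_{\rm TV}\le\epsilon/\sqrt{2\pi}$.

Datasets $D\sim D'$ in $\mathcal S^n$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is **$\epsilon$-GDP** if $\mathcal M(D)\approx_\epsilon\mathcal M(D')$ for all neighbors. We use two facts from Dong et al. (2022):

- **Group privacy.** If $D$ and $D'$ differ in $j$ records, then $\mathcal M(D)\approx_{j\epsilon}\mathcal M(D')$.
- **Composition.** An adaptive sequence of mechanisms with GDP parameters $\epsilon_1,\dots,\epsilon_J$ is $(\sum_j\epsilon_j^2)^{1/2}$-GDP.

### 2.2 The ExpMech and Its Metropolis Implementation

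Let $\Theta$ be a standard Borel space with a public probability measure $m$. Write $\operatorname{osc}F=\sup F-\inf F$. Consider an objective $F_n(\theta;D)$ satisfying
$$
\sup_{D\sim D'}\sup_\theta|F_n(\theta;D)-F_n(\theta;D')|\le\Delta,
\qquad
\sup_D\operatorname{osc}F_n(\cdot;D)\le R. \tag{1}
$$
For $F_n=n^{-1}\sum_if_\theta(s_i)$ with losses in $[0,1]$, we may take $\Delta=1/n$ and $R=1$. The ExpMech has law proportional to $e^{-U}m$, where $U=kF_n$.

Let $Q$ be a data-independent proposal kernel that is reversible with respect to $m$. For uniform $m$, a symmetric random walk that stays put instead of leaving $\Theta$ is an example. A Metropolis step from $x$ proposes $y\sim Q(x,\cdot)$ and accepts it with probability $\min\{1,e^{U(x)-U(y)}\}$.

The **Metropolis mechanism** with running time $T$ starts from a draw from $m$, performs an independent $\mathrm{Poisson}(T)$ number of steps, and releases only the final state.

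## 3 Privacy Without Mixing

We first compare two abstract reversible chains and then specialize to the ExpMech.

### 3.1 Assumptions

A rate kernel $q$ defines a generator and a semigroup by
$$
\mathcal L\phi(x)=\int\{\phi(y)-\phi(x)\}\,q(x,dy),\qquad P_t=e^{t\mathcal L}.
$$
Primes denote the corresponding objects for a second chain. Both chains start from the same probability measure $\nu$.

**(A1) Reversibility.** We have $\sup_xq(x,\Theta)<\infty$. There is a finite measure $\pi$, not necessarily normalized, such that the flow $\Lambda(dx,dy)=\pi(dx)q(x,dy)$ is symmetric.

**(A2) Closeness.** There are measurable functions $g(x)$ and $b(x,y)=b(y,x)$, with $|g|\le\eta$ and $|b|\le\eta$, such that
$$
\pi'=e^{-g}\pi,\qquad q'(x,dy)=e^{g(x)-b(x,y)}q(x,dy).
$$
Thus $\Lambda'=e^{-b}\Lambda$.

**(A3) Initialization.** Both $\log(d\nu/d\pi)$ and $\log(d\nu/d\pi')$ have oscillation at most $B$.

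For $a\ge1$, put $\omega_a=1-2e^{-a}$, and define
$$
\Gamma(B)=\sqrt{2\pi}+\inf_{a\ge1}
\frac{(1+\omega_a)\sqrt{B+2a}+2\sqrt{\log2}\,(2+B/a)^{1/4}}{\omega_a\sqrt{2-1/a}}. \tag{2}
$$
The choices $a=3$ and $a=\sqrt B$ give, respectively,
$$
\Gamma(B)\le3.4\sqrt{B+6},\qquad \Gamma(B)=\sqrt{2B}+O(B^{1/8})\quad\text{as }B\to\infty. \tag{3}
$$

### 3.2 A Comparison Theorem for Reversible Chains

**Theorem 1 (Time-uniform comparison).** *Under (A1)–(A3), for every $T\ge0$,*
$$
\nu P_T\ \approx_{\eta\Gamma(B)}\ \nu P_T'.
$$

*Proof sketch.* We interpolate between the chains and differentiate the expectation of a test. The derivative has an edge part, due to $b$, and a vertex part, due to $g$. Reversibility writes the edge part as a product of increments of the forward density and of the backward test function. A monotone functional bounds the time integral of this product, independently of $T$. The vertex part is a state-dependent change of speed. Splitting the mass into a faster and a slower population reduces it to the same estimate. ∎

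The theorem applies even when the chains are reducible and never approach $\pi$. A deterministic number of steps is also allowed if the chains are lazy.

**Proposition 2 (Lazy chains).** *Suppose also that $q(x,\Theta)\le1/2$ and $q'(x,\Theta)\le1/2$ for all $x$. Let $K=\mathrm{Id}+\mathcal L$ and $K'=\mathrm{Id}+\mathcal L'$. For a universal constant $C$ and every integer $T\ge0$,*
$$
\nu K^T\approx_{C\eta\sqrt{B+1}}\nu K'^T.
$$

The next result needs only an upper bound on the initial density. Write $\bar\pi$ for the normalization of $\pi$.

**Corollary 3 (One-sided initialization).** *Assume (A1), (A2) and $d\nu/d\bar\pi\le M$. For all $T$ and $\delta\in(0,1)$, the laws $\nu P_T$ and $\nu P'_T$ are within total variation $\delta$ of two laws that are $\approx_\epsilon$, where $\epsilon=\eta\Gamma(\log(M/\delta)+2\eta)$. Moreover,*
$$
\sup_{T\ge0}\|\nu P_T-\nu P'_T\|_{\rm TV}\le5\eta\sqrt{\log M+2\eta+7}.
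$$

On a finite space, this covers a fixed starting point $x$, with $M=1/\bar\pi(x)$.

### 3.3 GDP of the Metropolis Mechanism

**Theorem 4 (GDP at every running time).** *Under (1), the Metropolis mechanism is $k\Delta\,\Gamma(kR)$-GDP for every $Q$ and $T$. In particular, for losses in $[0,1]$ it is $\epsilon$-GDP with*
$$
\epsilon=\frac kn\,\Gamma(k)\le\frac{3.4\,k\sqrt{k+6}}{n}.
$$
*If $m$ is a product measure and Metropolis steps are replaced by random-scan Gibbs updates, the guarantee holds with three times the parameter.*

For example, with $n=10^6$ and $k=5000$, taking $a=30$ in (2) certifies $0.55$-GDP for a run of any length. No property of the loss other than its range is used. Since the bound does not depend on the proposal scale, it passes to diffusion limits.

**Corollary 5 (Nonconvex Langevin diffusion).** *Let each loss map $\mathbb R^d$ into $[0,1]$ and have bounded continuous first and second derivatives. For $\lambda>0$, let*
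$$
d\theta_t=-\{k\nabla F_n(\theta_t)+\lambda\theta_t\}\,dt+\sqrt2\,dW_t,
$$
*started from $N_d(0,\lambda^{-1}I_d)$. Then releasing $\theta_T$ is $(k/n)\Gamma(k)$-GDP for every $T$.*

The guarantee involves neither $d$, nor $\lambda$, nor the bounds on the derivatives.

An exact ExpMech draw has privacy parameter of order $k/n$, so Theorem 4 pays an extra factor of order $\sqrt k$. This factor is necessary. Let $\epsilon^*(n,k)$ be the least $\epsilon$ for which the Metropolis mechanism is $\epsilon$-GDP for all $\Theta$, $m$, $Q$, $T$ and all losses in $[0,1]$.

**Theorem 6 (Exact worst-case privacy).** *If $k\to\infty$ and $k^{3/2}/n$ stays bounded, then*
$$
\epsilon^*(n,k)=\big(\sqrt2+o(1)\big)\frac{k^{3/2}}n.
$$
*Suppose further that $\sqrt2k^{3/2}/n\to\epsilon>\epsilon'>0$. Then there are finite problems and neighboring datasets on which, for every $\alpha\in(0,1)$, some test has limiting level $\alpha$ and limiting power at least $\Phi(\Phi^{-1}(\alpha)+\epsilon')$.*

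The second statement shows that the whole Gaussian tradeoff curve is approached, so the lower bound is not caused by rare events. The structural assumptions cannot simply be dropped either.

**Example 7 (Role of the assumptions).**

1. *Random initialization.* The sampler of Chen et al. (2026) takes $T$ steps from the origin with a continuous proposal. It outputs the origin with probability $r_D^T$, where $r_D$ is the rejection probability there. Recall that $\Phi^{-1}(e^{-x})\sim-\sqrt{2x}$. Hence, if two neighbors have distinct values $r_D,r_{D'}\in(0,1)$, the GDP parameter grows at least like $\sqrt T$, even with a public proposal scale.
2. *A random or lazy clock.* On two states, always propose the other state, and start from $(2/3,1/3)$. For $U=(0,0)$, the law after an even number of steps is $(2/3,1/3)$. For $U'=(0,\eta)$, it converges to $(1/2,1/2)+O(\eta)$.
3. *Reversibility.* On a cycle of length $2N$, jump clockwise at rate $1$ or at rate $e^\eta$. Both chains preserve the uniform law. Start with density $4/3$ on one semicircle and $2/3$ on the other. At time $N/(e^\eta-1)$ the two profiles are half a turn apart, with spread $o(N)$. Their total variation distance tends to $1/3$ as $N\to\infty$, for every $\eta>0$.

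## 4 Joint Asymptotics and Private Confidence Regions

Theorem 4 depends on the range of the objective, which the analyst can reduce by clipping.

For instance, let $\Theta$ be finite, $m$ uniform and the losses in $[0,1]$. Clip $F_n$ to a public window $[c,c+w]$, and set
$$
B=\log(|\Theta|/\alpha),\qquad w=\frac{B\,\Gamma(B)}{n\epsilon},\qquad k=\frac Bw.
$$
Every run is then $\epsilon$-GDP. If $\min F_n\le c$, the target gives $\{F_n\ge c+w\}$ probability at most $|\Theta|e^{-B}=\alpha$. This restores the $1/(n\epsilon)$ accuracy scale of the ExpMech.

For M-estimation, we combine clipping with the familiar device of localization (Bassily et al., 2014; Feldman et al., 2020). Let the records be i.i.d., let $\theta_0$ be the population minimizer, and let $\hat\theta_n$ minimize $F_n$.

**(B1) Parameter space and sensitivity.** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter $r_0$ and with $\theta_0$ in its interior. Each difference $\theta\mapsto f_\theta(s)-f_\theta(s')$ is $L$-Lipschitz.

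**(B2) Regular minimum.** Almost surely, the following hold. We have $\hat\theta_n\to\theta_0$. The functions $F_n$ are $C^2$ on a fixed neighborhood of $\theta_0$, and $\nabla^2F_n(\theta_n)\to H$ whenever $\theta_n\to\theta_0$, for a fixed $H\succ0$. For some $c_1,c_2>0$ and all large $n$,
$$
c_1\|\theta-\hat\theta_n\|^2\le F_n(\theta)-F_n(\hat\theta_n)\le c_2\|\theta-\hat\theta_n\|^2\quad\text{on }\Theta.
$$

**(B3) Sampling limit.** $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N_d(0,\Sigma_1)$, with $\Sigma_1\succ0$.

Convexity of the loss is not assumed.

**Algorithm 1 (Localized Metropolis runs).** Fix $J$, $\epsilon$ and a public point $\theta^{(0)}\in\Theta$. For $j=1,\dots,J$:

1. Set $\Theta_j=\{\theta\in\Theta:\|\theta-\theta^{(j-1)}\|\le r_{j-1}\}$ and $w_j=r_{j-1}^2\log n$.
2. Let $G_j(\theta)$ be $F_n(\theta)-F_n(\theta^{(j-1)})$ clipped to $[-w_j,w_j]$.
3. Let $k_j$ solve $3.4\,(k_jLr_{j-1}/n)\sqrt{2k_jw_j+6}=\epsilon/\sqrt J$.
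4. Draw $\theta^{(j)}$ from the Metropolis mechanism with $U=k_jG_j$ and $m$ uniform on $\Theta_j$, using any public proposal and running time. Set $r_j=k_j^{-1/2}\log n$.

Return $\theta_n^{DP}=\theta^{(J)}$.

Call a center $\theta^{(j-1)}$ *good* if $j=1$ or $\|\theta^{(j-1)}-\hat\theta_n\|\le r_{j-1}/2$. We say that *the runs converge* if, almost surely, each run's total variation distance from its target tends to zero as $n\to\infty$, uniformly over good centers.

**Theorem 8 (Inference from finite runs).** *Under (B1), Algorithm 1 is $\epsilon$-GDP for every $n\ge2$. For fixed $J$ and $\epsilon$,*
$$
k_J=n^{2-2(2/3)^J+o(1)}.
$$
*If (B2) and (B3) also hold and the runs converge, then*
$$
\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\ \sqrt{k_J}(\theta_n^{DP}-\hat\theta_n)\end{pmatrix}
\xrightarrow{d}N_{2d}\left(0,\begin{pmatrix}\Sigma_1&0\\0&H^{-1}\end{pmatrix}\right).
$$
*Under (B1) and (B2), the runs converge, for example, with uniform independent proposals and $T=n^{d/2}$.*

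For $J\ge2$ we have $k_J/n\to\infty$. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be consistent estimators of $\Sigma_1$ and $H^{-1}$, released jointly under $\epsilon'$-GDP as in Chen et al. (2026). Put $\hat V_n=\hat\Sigma_1+(n/k_J)\hat\Sigma_2$. By composition and Slutsky's theorem,
$$
\big\{\theta:\ n(\theta_n^{DP}-\theta)^\top\hat V_n^{-1}(\theta_n^{DP}-\theta)\le\chi^2_{d,1-\alpha}\big\}
$$
is a $\sqrt{\epsilon^2+\epsilon'^2}$-GDP region with limiting coverage $1-\alpha$. No bias correction is required. The mechanism error is $n^{-19/27+o(1)}$ for $J=3$, and its exponent tends to $-1$ as $J$ grows.

## 5 Conclusion and Discussion

Privacy of a Metropolis implementation can be certified from the sensitivity and range of its objective, with an asymptotically exact constant. Under this calibration, slow mixing can harm accuracy but cannot invalidate the privacy guarantee.

The results have limitations. Only the final state may be released. The realized number of steps and all diagnostics must stay hidden, and the proposal and mean running time must not be tuned non-privately. Our lower bound also uses a specially designed proposal. It leaves open whether Gaussian random-walk proposals on strongly convex objectives are private, from a random start, at the much larger values of $k$ permitted for exact draws by Gopi et al. (2022). Extensions to simulated annealing and gradient-informed proposals also remain open.

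## Appendix A. Proofs

Write $\langle v,\phi\rangle=\int v\phi\,d\pi$. In this appendix, $\nabla v(x,y)=v(y)-v(x)$. Under (A1), $\mathcal L$ and $P_t$ are self-adjoint, and
$$
\langle v,\mathcal L\phi\rangle=-\frac12\int\nabla v\,\nabla\phi\,d\Lambda,
\qquad
|\langle v,\mathcal L\phi\rangle|\le\mathcal D(v,\phi):=\frac12\int|\nabla v|\,|\nabla\phi|\,d\Lambda. \tag{4}
$$
All functions below are bounded and all generators are bounded operators, which justifies differentiation under the integrals.

Let $\mathsf I=\Phi'\circ\Phi^{-1}$ on $(0,1)$. This function is symmetric about $1/2$ and satisfies $\mathsf I''=-1/\mathsf I$. In particular, it is concave and increasing on $(0,1/2]$, and
$$
2p\le\sqrt{2\pi}\,\mathsf I(p)\qquad\text{for }p\le1/2. \tag{5}
$$
Let $h(v)=v\sqrt{\log v}$ and $\Psi(v,\phi)=h(v)\,\mathsf I(\phi)$. Direct differentiation gives
$$
4h(v)h''(v)=2-\frac1{\log v}, \tag{6}
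$$
so $h$ is convex on $[e,\infty)$. For $a\ge1$, put $\kappa_a=(2-1/a)^{-1/2}$.

### A.1 A Bilinear Estimate

**Lemma 9.** *Assume (A1). Let $a\ge1$, let $v\ge e^a$ be bounded, and let $\phi$ take values in a compact subinterval of $(0,1)$. For every $\tau>0$,*
$$
\int_0^\tau\mathcal D(P_tv,P_{\tau-t}\phi)\,dt
\le\kappa_a\left\{\int\Psi(v,P_\tau\phi)\,d\pi-\int\Psi(P_\tau v,\phi)\,d\pi\right\}.
$$
*The right-hand side also bounds $\tau|\langle v,\mathcal LP_\tau\phi\rangle|$.*

*Proof.* Put $v_t=P_tv$, $\phi_t=P_{\tau-t}\phi$ and $E(t)=\int\Psi(v_t,\phi_t)\,d\pi$. Since $\partial_tv_t=\mathcal Lv_t$ and $\partial_t\phi_t=-\mathcal L\phi_t$, identity (4) gives
$$
-E'(t)=\frac12\int\Big\{\nabla[\Psi_v(v_t,\phi_t)]\,\nabla v_t-\nabla[\Psi_\phi(v_t,\phi_t)]\,\nabla\phi_t\Big\}\,d\Lambda.
$$
Fix $(x,y)$ and apply the fundamental theorem of calculus along the segment from $(v_t(x),\phi_t(x))$ to $(v_t(y),\phi_t(y))$. The mixed derivatives cancel. The expression in braces is therefore the average over this segment of
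$$
\Psi_{vv}(\nabla v_t)^2-\Psi_{\phi\phi}(\nabla\phi_t)^2
=h''\,\mathsf I\,(\nabla v_t)^2+\frac h{\mathsf I}(\nabla\phi_t)^2
\ge2\sqrt{hh''}\,|\nabla v_t|\,|\nabla\phi_t|.
$$
The first coordinate is at least $e^a$ on the segment, so $2\sqrt{hh''}\ge1/\kappa_a$ by (6). Thus $\mathcal D(v_t,\phi_t)\le-\kappa_aE'(t)$, and integration proves the first claim.

For the second, note that $\langle v,\mathcal LP_\tau\phi\rangle=\langle v_t,\mathcal L\phi_t\rangle$ for every $t$, and apply (4). ∎

### A.2 Proof of Theorem 1

We may assume $\eta>0$ and $T>0$. By approximation, it suffices to treat tests $\phi$ with values in a compact subinterval of $(0,1)$.

*Step 1: Interpolation.* For $\xi\in[0,1]$, define
$$
\pi_\xi=e^{-\xi g}\pi,\qquad q_\xi(x,dy)=e^{\xi\{g(x)-b(x,y)\}}q(x,dy).
$$
This chain has the symmetric flow $e^{-\xi b}\Lambda$. The function $\log(d\nu/d\pi_\xi)$ is a convex combination of its two endpoint values, so its oscillation is at most $B$.

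Let $p(\xi)=\nu P_T^\xi\phi$. Since $(\Phi^{-1})'=1/\mathsf I$, the theorem follows by integration from
$$
|p'(\xi)|\le\eta\,\Gamma(B)\,\mathsf I(p(\xi)). \tag{7}
$$

Fix $\xi$ and suppress it from the notation. Replacing $\phi$ by $1-\phi$ changes neither side of (7), so assume $p\le1/2$. Fix $a\ge1$ and write $\kappa=\kappa_a$, $\omega=\omega_a$ and $S=\sqrt{B+2a}$.

Multiply $\pi$, and hence $\Lambda$, by a constant so that $u=d\nu/d\pi$ satisfies
$$
2a\le\log u\le2a+B.
$$
Set $u_t=P_tu$, $\phi_t=P_{T-t}\phi$ and $E(t)=\int\Psi(u_t,\phi_t)\,d\pi$. Each $u_t$ obeys the same bounds as $u$. Also, $u_t\pi=\nu P_t$ is a probability measure and $\langle u_t,\phi_t\rangle=p$. Jensen's inequality gives
$$
\langle u_t,\mathsf I(\phi_t)\rangle\le\mathsf I(p),\qquad 0\le E(t)\le S\,\mathsf I(p). \tag{8}
$$

Duhamel's formula reads $p'=\int_0^T\langle u_t,(\partial_\xi\mathcal L)\phi_t\rangle\,dt$, where
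$$
(\partial_\xi\mathcal L)\phi(x)=g(x)\mathcal L\phi(x)-\int b(x,y)\nabla\phi(x,y)\,q(x,dy).
$$
Symmetrizing the last term in $(x,y)$ yields
$$
p'=\frac12\int_0^T\!\!\int b\,\nabla u_t\,\nabla\phi_t\,d\Lambda\,dt+\int_0^TA(t)\,dt,
\qquad A(t)=\langle gu_t,\mathcal L\phi_t\rangle. \tag{9}
$$

*Step 2: The edge term.* By Lemma 9 and (8), the first term in (9) has absolute value at most
$$
\eta\kappa S\,\mathsf I(p). \tag{10}
$$

*Step 3: The vertex term at early times.* Define $w_\pm=\frac12(1\pm\omega g/\eta)$. Then
$$
w_\pm\ge e^{-a},\qquad w_++w_-=1,\qquad g=\frac\eta\omega(w_+-w_-).
$$
Fix a real number $N>0$ and let $\tau=T/(N+1)$. For $t\le T-\tau$, put $v_\pm=w_\pm u_t\ge e^a$. Since $\phi_t=P_\tau\phi_{t+\tau}$, the second claim of Lemma 9 gives
$$
\tau|A(t)|\le\frac{\eta\kappa}\omega\sum_\pm\left\{\int\Psi(v_\pm,\phi_t)\,d\pi-\int\Psi(P_\tau v_\pm,\phi_{t+\tau})\,d\pi\right\}.
$$
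Because $h(v)/v$ is increasing, $h(v_+)+h(v_-)\le h(u_t)$. Because $h$ is convex and $P_\tau v_++P_\tau v_-=u_{t+\tau}$,
$$
\sum_\pm h(P_\tau v_\pm)\ge u_{t+\tau}\sqrt{\log u_{t+\tau}-\log2}\ge h(u_{t+\tau})-\frac{\log2}{2\sqrt a}\,u_{t+\tau}.
$$
Together with (8), these inequalities imply
$$
\tau|A(t)|\le\frac{\eta\kappa}\omega\left\{E(t)-E(t+\tau)+\frac{\log2}{2\sqrt a}\,\mathsf I(p)\right\}.
$$
The differences telescope:
$$
\int_0^{T-\tau}\{E(t)-E(t+\tau)\}\,dt=\int_0^\tau E(t)\,dt-\int_{T-\tau}^TE(t)\,dt\le\tau S\,\mathsf I(p).
$$
Using $T-\tau=N\tau$, we obtain
$$
\int_0^{T-\tau}|A(t)|\,dt\le\frac{\eta\kappa}\omega\left\{S+\frac{N\log2}{2\sqrt a}\right\}\mathsf I(p). \tag{11}
$$

*Step 4: The vertex term at late times.* Put $A^*(t)=\langle g\phi_t,\mathcal Lu_t\rangle$ and $G(t)=\langle g,u_t\phi_t\rangle$. Then $G'=A^*-A$ and $|G|\le\eta p$.

Apply Lemma 9 over a time interval of length $t$, with the functions $u$ and $w_\pm\phi_t$. Dropping the subtracted term and using Jensen's inequality,
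$$
t\,|\langle w_\pm\phi_t,\mathcal Lu_t\rangle|
\le\kappa\int\Psi\big(u,P_t(w_\pm\phi_t)\big)\,d\pi
\le\kappa S\,\mathsf I\big(\langle u_t,w_\pm\phi_t\rangle\big)
\le\kappa S\,\mathsf I(p).
$$
The last step uses $\langle u_t,w_\pm\phi_t\rangle\le p\le1/2$. Hence $|A^*(t)|\le2\eta\kappa S\,\mathsf I(p)/(\omega t)$. Since $t\ge N\tau$ on $[T-\tau,T]$, inequality (5) gives
$$
\left|\int_{T-\tau}^TA(t)\,dt\right|
\le\int_{T-\tau}^T|A^*(t)|\,dt+2\eta p
\le\eta\left\{\frac{2\kappa S}{\omega N}+\sqrt{2\pi}\right\}\mathsf I(p). \tag{12}
$$

*Step 5: Conclusion.* Add (10), (11) and (12), and use
$$
\min_{N>0}\left\{\frac{N\log2}{2\sqrt a}+\frac{2S}N\right\}=2\sqrt{\log2}\,(2+B/a)^{1/4}.
$$
Taking the infimum over $a$ proves (7). ∎

### A.3 Proof of Proposition 2

We first prove a discrete substitute for Lemma 9. Suppose $v>0$, $\langle v,1\rangle\le1$, $\operatorname{osc}\log v\le B'$ and $0<\phi\le1$. For an integer $\tau\ge1$, set $v_t=K^tv$, $\phi_t=K^{\tau-t}\phi$ and $p_0=\langle v,K^\tau\phi\rangle$. We claim that
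$$
\tau|\langle v,\mathcal LK^{\tau-1}\phi\rangle|\le\sum_{t<\tau}\mathcal D(v_t,\phi_{t+1})\le4p_0\sqrt{B'\log(1/p_0)}. \tag{13}
$$
The first inequality follows from (4). For the second, let $\mathrm{Ent}(z)=K(z\log z)-Kz\log Kz$. Telescoping, followed in the first line by Jensen's inequality, gives
$$
H_1:=\sum_{t<\tau}\langle v_t,\mathrm{Ent}(\phi_{t+1})\rangle=\langle v_\tau,\phi\log\phi\rangle-\langle v,\phi_0\log\phi_0\rangle\le p_0\log(1/p_0),
$$
$$
H_2:=\sum_{t<\tau}\langle\phi_{t+1},\mathrm{Ent}(v_t)\rangle=\langle\phi_0,v\log v\rangle-\langle\phi,v_\tau\log v_\tau\rangle\le p_0B'.
$$
The inequality $y\log y-y+1\ge(\sqrt y-1)^2$ and laziness imply
$$
\mathrm{Ent}(z)(x)\ge\operatorname{Var}_{K(x,\cdot)}\sqrt z\ge\frac12\int(\nabla\sqrt z)^2\,q(x,dy).
$$
By symmetry of $\Lambda$,
$$
H_1\ge\frac18\sum_{t<\tau}\int\big(\sqrt{v_t(x)}+\sqrt{v_t(y)}\big)^2\big(\nabla\sqrt{\phi_{t+1}}\big)^2d\Lambda.
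$$
The same holds for $H_2$ with $v_t$ and $\phi_{t+1}$ exchanged. Cauchy–Schwarz now bounds the sum in (13) by $4\sqrt{H_1H_2}$, proving the claim.

Interpolate as in Section A.2. Hölder's inequality shows that the interpolated chains are lazy. With $u_t=K^tu$, $\phi_t=K^{T-t}\phi$ and $p\le1/2$,
$$
p'=\sum_{t<T}\left\{\frac12\int b\,\nabla u_t\nabla\phi_{t+1}\,d\Lambda+A_t\right\},\qquad A_t=\langle gu_t,\mathcal L\phi_{t+1}\rangle.
$$
Let $X=p\sqrt{(B+\log3)\log(4/p)}$. By (13), the edge terms contribute at most $4\eta X$.

Write $g=2\eta(w_+-w_-)$ with $w_\pm=1/2\pm g/(4\eta)\in[1/4,3/4]$. For $t<T/2$, apply (13) to $(w_\pm u_t,\phi)$ with $\tau=T-t$. Here $p_0\in[p/4,p]$, so $|A_t|\le32\eta X/T$. For $t\ge T/2$, apply it to $(u,w_\pm\phi_{t+1})$ with $\tau=t+1$. This gives the same bound for $A_t^*=\langle g\phi_{t+1},\mathcal Lu_t\rangle$.

Finally, $A_t^*-A_t=G_{t+1}-G_t$, where $G_t=\langle g,u_t\phi_t\rangle$ and $|G_t|\le\eta p$. Therefore $|p'|\le36\eta X+2\eta p$. Since $\mathsf I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$, this is at most $C\eta\sqrt{B+1}\,\mathsf I(p)$ on $(0,1/2]$. Integrating over the interpolation completes the proof. ∎

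### A.4 Proof of Theorem 6

The upper bound follows from Theorem 4 and (3). For the lower bound, we build a Metropolis chain that simulates a biased walk whose speed is controlled by a few records.

*Step 1: The walk.* Fix $\beta>0$ and $\gamma\in(0,1/2)$, and let $N=\lfloor(1-2\gamma)k/\beta\rfloor$. On the sites $\{-N,\dots,N\}$, consider the rates $q(x,x\pm1)=e^{\pm\beta/2}$. They are reversible with respect to the probability $\rho(x)\propto e^{\beta x}$. Define
$$
\nu(x)=(1-1/k)\mathbf 1\{x=0\}+\rho(x)/k,\qquad V(x)=\log\frac{k\nu(x)}{\rho(x)}.
$$
For large $k$,
$$
0\le V\le\beta N+\log\{k(2N+1)\}\le(1-\gamma)k.
$$

*Step 2: The proposal.* Let $\Theta$ consist of the sites and one *gate* $e=\{x,y\}$ for each adjacent pair. Put $\Lambda(e)=\rho(x)q(x,y)$. For small $\zeta>0$, let $m$ be proportional to $\nu(x)$ at sites and to $2\zeta\Lambda(e)$ at gates.

From a gate, propose each endpoint with probability $1/2$. From a site $x$, propose each adjacent gate $e$ with probability $\zeta\Lambda(e)/\nu(x)$, and otherwise stay. This proposal is reversible with respect to $m$.

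*Step 3: The data.* Let $j=\lceil n/k^{3/2}\rceil$, $\delta=kj/n$ and $k_0=k-\delta$. Then $\delta\sqrt k$ is bounded above and away from zero, and $j/n\to0$.

Both datasets contain $n-j$ records whose loss is $V/k_0$ on sites and $1$ on gates. In $D_+$, the loss of each remaining record is the indicator of the sites. In $D_-$, it is the indicator of the gates. For large $k$, all losses lie in $[0,1]$, and
$$
U_\pm(e)-U_\pm(x)=k_0-V(x)\mp\delta>0.
$$
Thus every proposal from a gate is accepted. Under the Poisson clock, the chain moves from $x$ to $e=\{x,y\}$ at rate
$$
\frac{\zeta\Lambda(e)}{\nu(x)}\,e^{V(x)-k_0\pm\delta}=\zeta k\,e^{-k_0\pm\delta}q(x,y).
$$
It then continues to $y$ with probability $1/2$.

Fix $t$ and take $T=2e^{k_0}t/(\zeta k)$. Let $\zeta\to0$ with $n,k,t$ fixed. Then $m\to\nu$, the number of gate visits stays bounded in probability, and each visit lasts an exponential time of mean one. The time spent at gates is therefore $o_P(T)$. Consequently, the output law under $D_\pm$ converges to the law of the walk at time $te^{\pm\delta}$, started from $\nu$. Choose $\zeta$ so that both total variation errors are at most $1/k$.

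*Step 4: The test.* Let $v=2\sinh(\beta/2)$, $\sigma^2=2\cosh(\beta/2)$ and $t=(1-\gamma)N/v$. With probability tending to one, the walk starts at zero and does not reach either boundary by time $te^\delta$. Until it does, it is a difference of independent Poisson processes. The output $X$ is thus a site with probability tending to one, and
$$
\frac{X-vte^{\pm\delta}}{\sigma\sqrt t}\xrightarrow{d}N(0,1)\qquad\text{under }D_\pm.
$$
The standardized distance between the two centers is
$$
\frac{2v\sqrt t\,\sinh\delta}{\sigma}=(\chi+o(1))\,j\,\frac{\sqrt2k^{3/2}}n,
\qquad
\chi^2=(1-\gamma)(1-2\gamma)\frac{2\tanh(\beta/2)}\beta.
$$
It is bounded above and away from zero. Apply group privacy to the test that thresholds $X$ at the midpoint of the centers. This gives
$$
\epsilon^*(n,k)\ge(\chi-o(1))\frac{\sqrt2k^{3/2}}n.
$$
Letting $\beta,\gamma\to0$ makes $\chi\to1$ and proves the first assertion.

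If $\sqrt2k^{3/2}/n\to\epsilon>0$, the construction also works with $j=1$. The datasets are then neighbors, and the standardized outputs converge to unit-variance Gaussians with means $\chi\epsilon$ apart. Choose $\beta$ and $\gamma$ so that $\chi\epsilon\ge\epsilon'$. Threshold tests give the second assertion. ∎

## Appendix B. Proofs of Main-Text Specializations

**Proof of Corollary 3.** The measure $\nu_\delta=(1-\delta)\nu+\delta\bar\pi$ is within total variation $\delta$ of $\nu$, and its density with respect to $\bar\pi$ lies in $[\delta,M]$. It therefore satisfies (A3) with $B=\log(M/\delta)+2\eta$. Theorem 1 gives the first claim.

For the second, write $\nu=2\nu_{1/2}-\bar\pi$. Both $\nu_{1/2}$ and $\bar\pi$ satisfy (A3) with $B=\log(2M)+2\eta$. By linearity, the total variation distance is at most $3\eta\Gamma(B)/\sqrt{2\pi}$. Now apply (3). ∎

**Proof of Theorem 4.** The output law is $mP_T$ for the rates
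$$
q(x,dy)=Q(x,dy)\exp\{U(x)-\max(U(x),U(y))\}.
$$
These satisfy (A1) with $\pi=e^{-U}m$. For a neighboring potential $U'$, take
$$
g=U'-U,\qquad b(x,y)=\max(U'(x),U'(y))-\max(U(x),U(y)).
$$
Then (A2) holds with $\eta=k\Delta$. Since $\log(dm/d\pi)=U$ and $\log(dm/d\pi')=U'$, (A3) holds with $B=kR$. Apply Theorem 1.

A Gibbs update of coordinate $i$ has density $e^{-U(y)}/Z_i(x_{-i})$ with respect to the $i$th factor of $m$. Discard moves with $y=x$, which do not affect the generator. For $x,y$ that differ only in coordinate $i$, take
$$
b(x,y)=g(x)+g(y)+\log\{Z_i'(x_{-i})/Z_i(x_{-i})\}.
$$
This function is symmetric and bounded by $3k\Delta$, so Theorem 1 applies with $\eta=3k\Delta$. ∎

**Proof of Corollary 5.** Let $m=N_d(0,\lambda^{-1}I_d)$, and let
$$
Q_\tau(x,\cdot)=N_d\big(e^{-\lambda\tau}x,\ \lambda^{-1}(1-e^{-2\lambda\tau})I_d\big),
$$
which is reversible with respect to $m$. The bounded rates
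$$
q_\tau(x,dy)=\tau^{-1}e^{\{U(x)-U(y)\}/2}Q_\tau(x,dy)
$$
satisfy (A1)–(A3) with $\pi=e^{-U}m$, $b(x,y)=\{g(x)+g(y)\}/2$, $\eta=k/n$ and $B=k$.

By Taylor expansion, as $\tau\to0$, the integrals of $y-x$, $(y-x)(y-x)^\top$ and $\|y-x\|^3$ against $q_\tau(x,dy)$ converge locally uniformly to the stated drift, $2I_d$ and $0$. The drift is Lipschitz, so the limiting martingale problem is well posed. Under these conditions the jump processes converge weakly to the diffusion (Durrett, 1996, Section 8.7).

The inequalities of Theorem 1 thus pass to the limit for continuous tests. They extend to all tests by approximation in $L^1$ of the sum of the two limiting laws. ∎

**Proof of Theorem 8.** Conditional on the previous outputs, $G_j$ satisfies (1) with $\Delta=Lr_{j-1}/n$ and $R=2w_j$. Theorem 4 and (3) make each run $(\epsilon/\sqrt J)$-GDP. Composition proves privacy.

The defining equation for $k_j$ gives, by induction, $k_j=n^{a_j+o(1)}$ and $r_j=n^{-a_j/2+o(1)}$, where $a_0=0$ and $a_j=\frac23(1+a_{j-1})$. Hence $a_j=2-2(2/3)^j$. In particular, $k_jr_{j-1}^2\to\infty$ and $k_jr_{j-1}^2\le n^{2/3+o(1)}$.

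Fix a data sequence satisfying (B2) and any sequence of good centers for run $j$. On $\Theta_j$, for large $n$,
$$
|F_n(\theta)-F_n(\theta^{(j-1)})|\le4c_2r_{j-1}^2\le w_j,
$$
so clipping is inactive. The set $\sqrt{k_j}(\Theta_j-\hat\theta_n)$ eventually contains any fixed ball. On this set, the rescaled target has unnormalized density
$$
\exp\big\{-k_j[F_n(\hat\theta_n+z/\sqrt{k_j})-F_n(\hat\theta_n)]\big\}.
$$
It converges pointwise to $e^{-z^\top Hz/2}$ and is bounded by $e^{-c_1\|z\|^2}$. As in Chen et al. (2026), dominated convergence and Scheffé's theorem give convergence to $N_d(0,H^{-1})$ in total variation. Since the sequence of centers was arbitrary, this convergence is uniform over good centers.

If the runs converge, $\sqrt{k_j}(\theta^{(j)}-\hat\theta_n)$ has the same limit. As $r_j\sqrt{k_j}=\log n$, the next center is good with probability tending to one. Induction gives the conditional Gaussian limit for $j=J$, along almost every data sequence. Conditioning the joint characteristic function on the data and applying dominated convergence and (B3) proves the joint limit.

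For uniform independent proposals and a good center, the same calculation bounds the target density relative to $m$ by
$$
W=O\big((k_jr_{j-1}^2)^{d/2}\big)\le n^{d/3+o(1)}.
$$
From every state, the Metropolis kernel dominates $1/W$ times the target. The total variation error is therefore at most $e^{-T/W}$, which tends to zero for $T=n^{d/2}$. ∎

## References

- Altschuler, J. and Talwar, K. (2022). Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*.
- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*.
- Barato, A. and Seifert, U. (2015). Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*.
- Bassily, R., Smith, A. and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
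- Bertazzi, A., Johnston, T., Roberts, G. and Durmus, A. (2025). Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*.
- Bok, J., Su, W. and Altschuler, J. (2024). Shifted interpolation for differential privacy. *ICML*.
- Carbonaro, A. and Dragičević, O. (2017). Functional calculus for generators of symmetric contraction semigroups. *Duke Mathematical Journal*.
- Chaudhuri, K., Sarwate, A. and Sinha, K. (2013). A near-optimal algorithm for differentially-private principal components. *JMLR*.
- Chen, Y.-W., Cho, Y. H. and Awan, J. (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
- Chien, E. and Li, P. (2025). Convergent privacy loss of noisy-SGD without convexity and smoothness. *ICLR*.
- Chourasia, R., Ye, J. and Shokri, R. (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.
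- Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *JRSS B*.
- Durrett, R. (1996). *Stochastic Calculus: A Practical Introduction*. CRC Press.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
- Gopi, S., Lee, Y. T. and Liu, D. (2022). Private convex optimization via exponential mechanism. *COLT*.
- Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N. and Soudry, D. (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*.
- Li, J., Luo, X. and Qiao, M. (2020). On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*.
- Lin, Y., Ma, Y.-A., Wang, Y.-X., Redberg, R. and Bu, Z. (2024). Tractable MCMC for private learning with pure and Gaussian differential privacy. *ICLR*.
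- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Minami, K., Arai, H., Sato, I. and Nakagawa, H. (2016). Differential privacy without sensitivity. *NeurIPS*.
- Mitrophanov, A. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*.
- Owen, J., Gingrich, T. and Horowitz, J. (2020). Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Physical Review X*.
- Ptaszyński, K., Aslyamov, T. and Esposito, M. (2024). Dissipation bounds precision of current response to kinetic perturbations. *Physical Review Letters*.
- Seeman, J., Reimherr, M. and Slavković, A. (2021). Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. *NeurIPS*.
- Wang, Y.-X., Fienberg, S. and Smola, A. (2015). Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.
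- Yıldırım, S. and Ermiş, B. (2019). Exact MCMC with differentially private moves. *Statistics and Computing*.
- Zhou, R. and Liu, F. (2026). On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.
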